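# The Sharp Sample Threshold for Maximum Likelihood Estimation of Gaussian Graphical Models on Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribing zeros in an inverse covariance matrix makes it possible to estimate the matrix from fewer samples than variables. Existing theory describes when the maximum likelihood estimator exists for almost every data set, but not when it exists for typical data. In this paper, we answer the second question for random graphs of any fixed density with random edge weights. The probability of existence jumps from zero to one across a curve that we identify. In the limit of low density, a graph of mean degree $d$ needs $d/6$ samples when the variables are independent, and up to about $d/5.37$ as the dependencies strengthen. The same theorem gives the exact threshold for completing a random positive semidefinite matrix from its diagonal and randomly sampled entries.

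## I. INTRODUCTION

Agents that monitor a network receive their data one time step after another, and they would like to fit a dependency model as early as possible. Yao and Sundaram [1] gave a distributed online algorithm for the penalized Gaussian likelihood. Their analysis starts once the sample covariance matrix is nonsingular, which takes as many time steps as there are variables. It also requires every pair of variables to be observed by some agent. Behind both requirements lies a basic question: if the model uses only the pairs in a graph, how many samples are needed before the likelihood has a maximum?

This question comes from Dempster's covariance selection [2]. Most work concerns the *maximum likelihood threshold*, the sample size at which the estimator exists with probability one. It has been studied through treewidth [3], algebraic geometry [4]–[6] and rigidity theory [5], [7]. This threshold accounts for extremely unlikely data sets, so it need not describe typical behavior. For logistic regression, the typical behavior was found by Cover [8] without signal and by Candès and Sur [9] with signal. To our knowledge, neither result has had a counterpart for Gaussian graphical models.

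The dual question is whether a positive semidefinite matrix is determined by some of its entries. The standard guarantees for random entries [10], [11] lose logarithmic factors and are empty when the rank is proportional to the dimension. A sharp curve is known when the entries are replaced by dense Gaussian measurements [12], [13]. Its proof uses a rotational invariance that entry sampling lacks.

In this paper, we determine the sharp threshold for both problems. We construct approximate optimality certificates by solving a fixed-point equation in free probability, and we then correct them exactly. The construction draws on graph matrices [14] and on the correction term of approximate message passing [15]. Feige and Grinberg [16] combined entrywise masks with free probability in studying the Lovász number. Using fresh samples to repair a certificate goes back to Gross's golfing scheme [11].

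## II. PROBLEM FORMULATION

Let $\mathcal G$ be a graph on $p$ variables. Let $\mathcal L(\mathcal G)$ be the space of symmetric matrices supported on its edges and the diagonal, and let $\mathcal P_{\mathcal G}$ be the orthogonal projection onto this space. Given $S_t=\frac1t\sum_{k\le t}X_kX_k^T$, the maximum likelihood estimator (MLE) solves

$$\min_{\Omega\in\mathcal L(\mathcal G),\ \Omega\succ0}\ -\log\det\Omega+\operatorname{tr}(S_t\Omega).\tag{1}$$

Only the entries of $S_t$ on $\mathcal G$ and the diagonal enter (1).

**Assumption 1.** Each pair $\{i,j\}$ has an independent uniform mark $u_{ij}\in[0,1]$, and $\mathcal G_r=\{\{i,j\}:u_{ij}\le r\}$. The fitted graph is $\mathcal G=\mathcal G_q$ and the true graph is its subgraph $\mathcal G_\theta$, where $0<\theta<q<1$ are fixed.

**Assumption 2.** The true inverse covariance is $\Omega^*=I+\beta B$, with $0\le\beta<1/2$ fixed. Here $B_{ij}=B_{ji}=g_{ij}/\sqrt{\theta p}$ on $\mathcal G_\theta$, all other entries of $B$ are zero, and the $g_{ij}$ are independent standard normals. Given the marks and weights, the samples are i.i.d. $\mathcal N(0,(\Omega^*)^{-1})$. Finally, $p\to\infty$ and $t/p\to\rho\in(0,1)$.

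We write "w.h.p." for probability tending to one. Since $\|B\|\to2$, we have $\Omega^*\succ0$ w.h.p., and this fails for $\beta>1/2$.

Let $Q$ be the orthogonal projection onto $\ker S_t$, and put $\bar\rho=1-\rho$ and $q_0=1-\bar\rho^2$. Let $Z$ be an independent GOE matrix with off-diagonal variance $1/p$. Writing $Y_\pm\succeq0$ for the positive and negative parts of $Y$, define

$$q^*(\rho,\beta)=\min_{a,c\in\mathbb R}\ \lim_{p\to\infty}\frac1p\big\|Y-(QYQ)_+\big\|_F^2,\qquad Y=aI+cB+Z.\tag{2}$$

We will see that the limit exists in probability and does not depend on $\theta$. Our goal is to show that $q^*$ is the critical density for (1).

## III. BACKGROUND

### A. Certificates

Two standard observations reduce the problem to finding a matrix.

Suppose $M\perp\mathcal L(\mathcal G)$ is negative definite on $\ker S_t$. Then $S_t-sM\succ0$ for small $s>0$. Replacing $S_t$ by this matrix does not change (1), so the MLE exists and is unique.

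Suppose instead that $0\ne\Omega\in\mathcal L(\mathcal G)$ and $\Omega=Q\Omega Q\succeq0$. Then the objective tends to $-\infty$ along $I+s\Omega$.

Both conditions involve the data only through $Q$, which we may generate as follows. Let $W=U\Lambda U^T$ be an independent GOE matrix, with $U$ Haar on $SO(p)$. Let $Q_0$ project onto the eigenvectors of its $p-t$ smallest eigenvalues. Then

$$Q=(I+\beta B)^{1/2}Q_0(I+\beta Q_0BQ_0)^{-1}Q_0(I+\beta B)^{1/2}.\tag{3}$$

In (3) we replace $B$ by $\chi(B)$, where $\chi\in C_c^\infty$ is the identity near $[-2,2]$ and $\beta\sup|\chi|<1$. W.h.p. this changes nothing. It makes $Q$ Lipschitz in $Q_0$, with its first three derivatives in $B$ bounded in operator norm, uniformly in $p$.

### B. Probabilistic tools

**(T1) Concentration** [17], [18]. An $L$-Lipschitz function of $(U,g/\sqrt p)$ is sub-Gaussian with variance proxy $CL^2/p$. A function of independent variables is sub-Gaussian with proxy $Cv$ if, at every point, the squares of its largest single-variable changes sum to at most $v$.

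**(T2) Hypercontractivity** [19], [20]. Let $F$ be a polynomial of degree $k\le p$ in $U$, Gaussian variables and the indicators $1\{u_{ij}\le r\}$ for two fixed levels $r$. Then $\|F\|_{L^{12}}\le C^k\|F\|_{L^2}$. For $U$, this follows from the Bakry–Émery theorem: the curvature of $SO(p)$ is at least $cp$, and such polynomials involve only Laplace eigenvalues up to $Ckp$.

**(T3) Sharp matrix concentration** [21]. Let $Y$ be a sum of independent centered matrices of norm at most $R$, with dimensions at most $p^3$. Put $\sigma^2=\max(\|\mathbb EY^TY\|,\|\mathbb EYY^T\|)$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. Then

$$\mathbb E\|Y\|\le C\sigma+C(v+R)\log^2p.$$

This is the expectation bound of [21], simplified by Young's inequality.

**(T4) Matrix Chernoff** [22]. Suppose a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, has mean $\succeq\mu I$. Then the sum is $\succeq\frac\mu2I$ except with probability $Ne^{-\mu/8R}$.

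## IV. WORD MATRICES AND THE CERTIFICATE ALGORITHM

Fix a level $r\in(0,1)$. Let $D$ have zero diagonal and off-diagonal entries

$$D_{ij}=\big(1\{u_{ij}\le r\}-r\big)/\sqrt{r(1-r)}.$$

Our certificates alternate matrix products with entrywise products $D\circ{}$. We record these operations by words.

**Definition 1.** A *word* is a finite string of letters. The symbols $w$ and $b$ are letters. If a nonempty word $\alpha$ is neither $b$ nor a single bracketed letter, then $[\alpha]$ is a letter. The reversal $\alpha^*$ reads $\alpha$ backwards, including the contents of all brackets.

A word containing $\ell$ symbols $w,b$ describes a path with vertices $0,\dots,\ell$ and labeled steps. Each bracket describes a chord joining the ends of the subpath it encloses. Different brackets give different chords.

**Definition 2.** Put $A_\emptyset=I$. For $\alpha\neq\emptyset$, put

$$A_\alpha(i,j)=\sum_{\substack{i_0=i,\ i_\ell=j\\ i_0,\dots,i_\ell\text{ distinct}}}\ \prod_{k=1}^{\ell}V^{(k)}_{i_{k-1}i_k}\prod_{\text{chords }(k,l)}D_{i_ki_l},$$

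where $V^{(k)}$ is $W$ or $B$ according to the label of step $k$. We extend $\alpha\mapsto A_\alpha$ linearly.

Thus $A_b=B$, $A_{\alpha^*}=A_\alpha^T$ and $A_{[\alpha]}=D\circ A_\alpha$. Nonempty words give matrices with zero diagonal.

The limit of these matrices acts on the full Fock space, whose orthonormal basis is the set of words. We recall its standard properties [23]. For a letter $c$, let $L_c\alpha=c\alpha$ and $s_c=L_c+L_{c^*}^*$. The state $\tau(x)=\langle\emptyset,x\emptyset\rangle$ is a faithful trace on the von Neumann algebra generated by the $s_c$. We identify an operator $x$ with the vector $x\emptyset$, whose norm is $\|x\|_2=\tau(x^*x)^{1/2}$. Each word $\alpha$ is the vector of a polynomial $x_\alpha$ in the $s_c$.

The free Wick formula says that $\tau(x_{\alpha_1}\cdots x_{\alpha_k})$ counts the noncrossing pairings of the letters in which each letter is paired with its reversal and no pair lies within one word. In particular, $w$ and $b$ are free standard semicircular elements. Let $\mathsf Q_0$ be the lower spectral projection of $w$ of trace $\bar\rho$, and define $\mathsf Q$ from $\mathsf Q_0$ and $b$ by (3).

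The real, reversal-invariant vectors split orthogonally as

$$\operatorname{span}(1,b)\oplus\mathcal Z\oplus\mathcal N.$$

Here $\mathcal Z$ is spanned by single bracketed letters, and $\mathcal N$ by the words that may be bracketed. Bracketing defines an isometry $J:\mathcal N\to\mathcal Z$. Every $z\in\mathcal Z$ is a semicircular operator of norm $2\|z\|_2$, free from $w,b$.

Write $\Pi y=(\mathsf Qy\mathsf Q)_+$ and $\Pi^\circ y=y-\Pi y$. The map $\Pi$ is the metric projection onto the cone $\{x:x=\mathsf Qx\mathsf Q\succeq0\}$.

**Algorithm 1 (certificate iteration with margin $\varepsilon>0$).**

1. Take any unit $z\in\mathcal Z$. Choose $v\in\operatorname{span}(1,b)$ minimizing $\frac12\|\Pi^\circ(v+z)\|_2^2-\varepsilon\tau(\mathsf Qv)$.
2. Set $\omega(z)=\Pi(v+z)+\varepsilon\mathsf Q$ and $m(z)=\Pi^\circ(v+z)-\varepsilon\mathsf Q$.
3. Let $f(z)$ be the component of $m(z)$ in $\mathcal N$. Replace $z$ by $-Jf(z)/\|f(z)\|_2$ and return to step 2.

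The algorithm does not depend on $r$ or $\theta$.

## V. THRESHOLD ANALYSIS

All proofs are in the Appendix. Let $|Y|_{\rm row}$ be the largest Euclidean norm of a row of $Y$, and $|Y|_{\rm off}$ its largest off-diagonal entry in absolute value. Call $Y$ *$\eta$-small* if $|Y|_{\rm row}\le\eta$ and $|Y|_{\rm off}\le\log^{-4}p$. An *$s$-sprinkle* is an Erdős–Rényi graph of density $s$ that is independent of everything else. We identify it with its adjacency matrix.

### A. Approximate certificates

The first lemma transfers estimates from the Fock space to finite matrices.

**Lemma 1.** Let $Y$ be a fixed noncommutative polynomial in $Q$ and word matrices, and let $y$ be the same polynomial in $\mathsf Q$ and the $x_\alpha$. Then $\frac1p\operatorname{tr}Y\to\tau(y)$ in probability, and w.h.p.

$$\|Y\|=O(1),\qquad |Y|_{\rm row}\le\|y\|_2+o(1),\qquad |Y|_{\rm off}\le\log^{-4}p.$$

**Lemma 2.** We have $q_0<q^*<1$. For small $\varepsilon$, Algorithm 1 converges to a fixed point, at which

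$$\omega=v-f-\sqrt{\tfrac{1-q_+}{q_+}}\,Jf,\qquad m=f-\sqrt{\tfrac{q_-}{1-q_-}}\,Jf.\tag{4}$$

The numbers $q_\pm\in(0,1)$ tend to $q^*$ as $\varepsilon\to0$.

The coefficients in (4) make the first expression vanish on non-edges at level $q_+$, and the second vanish on edges at level $q_-$.

**Lemma 3.** Fix a small $\varepsilon$. There is a constant $C_0$, independent of $\theta$, such that for every $\eta>0$ the following hold w.h.p.

(a) There are symmetric $\tilde M,R$ such that $R$ is $\eta$-small, $\tilde M+R\perp\mathcal L(\mathcal G_{q_-})$, $Q\tilde MQ\preceq-\varepsilon Q$ and $\|\tilde M\|\le C_0$.

(b) There are symmetric $\tilde\Omega,R$ such that $R$ is $\eta$-small, $\tilde\Omega+R\in\mathcal L(\mathcal G_{q_+}\cup\mathcal G_\theta)$ and $\tilde\Omega=Q\tilde\Omega Q\succeq\varepsilon Q$.

### B. Exact certificates

The residual in (b) is harder to remove, because the final matrix must annihilate the samples exactly. Let $\mathcal TY=Y-QYQ$, an orthogonal projection on symmetric matrices.

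**Lemma 4.** Let $\max(q_0,\theta)<q'<1$, let $H_0$ be an $s$-sprinkle, and put $\mathcal G'=\mathcal G_{q'}\cup H_0$. There is $c>0$ such that w.h.p.

$$\|\mathcal P_{\mathcal G'}Y\|_F\ge c\|Y\|_F\quad\text{for all }Y\in\operatorname{range}\mathcal T.$$

**Lemma 5.** In the setting of Lemma 4, let $R$ be symmetric and w.h.p. $\eta$-small. Let $H_1,H_2,H_3$ be further $s$-sprinkles. With probability at least $1-C\eta/\varepsilon-o(1)$, there is a symmetric $N=QNQ$ with

$$\|N\|<\varepsilon,\qquad R-N\in\mathcal L(\mathcal G'\cup H_1\cup H_2\cup H_3).$$

The constant $C$ does not depend on $\eta$.

### C. The phase transition

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) If $q<q^*(\rho,\beta)$, then w.h.p. the MLE exists and is unique. The entries of $S_t$ on $\mathcal G$ and the diagonal have a positive definite completion.*

*(b) If $q>q^*(\rho,\beta)$, then w.h.p. the likelihood is unbounded. The matrix $S_t$ is the only positive semidefinite completion of those entries.*

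For $\beta=0$ the threshold is a one-dimensional minimum.

**Corollary 1.** We have

$$q^*(\rho,0)=1-\bar\rho^2+\min_{0\le x\le2}\Big\{\rho\bar\rho x^2+\frac{\bar\rho^2}{2\pi}\int_x^2(y-x)^2\sqrt{4-y^2}\,dy\Big\}.\tag{5}$$

Let $S\succeq0$ have rank $t=(\rho+o(1))p$, uniformly distributed range and arbitrary nonzero eigenvalues. Reveal its diagonal, and reveal each other pair independently with probability $q$. W.h.p. these entries determine $S$ among positive semidefinite matrices if $q>q^*(\rho,0)$, and fail to do so if $q<q^*(\rho,0)$.

Formula (5) is the curve for Gaussian measurements in [12]. Sampled entries are therefore asymptotically as effective as Gaussian measurements for this problem.

**Corollary 2.** Write $\beta=\mu/(1+\mu^2)$ with $0\le\mu<1$. Then

$$\lim_{\rho\to0}\frac{q^*(\rho,\beta)}{\rho}=\kappa:=3-\frac{\mu^2}{2}+\sqrt{9-\mu^2+\frac{\mu^4}{4}}.$$

Consequently, for every $\delta>0$ and every sufficiently small fixed $q$, the first time at which the MLE exists lies w.h.p. within $(1\pm\delta)d/\kappa$, where $d=qp$.

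## VI. NUMERICAL VALUES

The table evaluates (5). For comparison, its last row solves $q=q_0$, which equates the number of observed entries with the dimension of the set of rank-$t$ matrices.

| Edge density $q$ | 0.1 | 0.5 | 0.9 |
|---|---|---|---|
| Critical $t/p$ for $\beta=0$ | 0.024 | 0.193 | 0.590 |
| Dimension count $1-\sqrt{1-q}$ | 0.051 | 0.293 | 0.684 |

As $q\to0$, the dimension count gives $d/2$ samples, three times the true threshold for independent variables. The constant $\kappa$ decreases from $6$ to $(5+\sqrt{33})/2\approx5.37$ as $\beta$ increases to $1/2$.

## VII. CONCLUSION

We located the phase transition for the existence of the Gaussian graphical MLE on random graphs, including its dependence on signal strength, and the matching transition for positive semidefinite completion. The density is fixed as $p\to\infty$, and Corollary 2 lets it vanish only afterwards. Graphs of bounded degree and the width of the critical window remain open.

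## APPENDIX

Throughout, $E_e$ denotes the standard orthonormal basis of symmetric matrices, and $Y_e=\langle Y,E_e\rangle$. The index $e$ is an off-diagonal pair unless stated otherwise.

### A. Proof of Lemma 1

*Step 1: moments.* We show that

$$\mathbb E\tfrac1p\operatorname{tr}(A_{\alpha_1}\cdots A_{\alpha_k})=\tau(x_{\alpha_1}\cdots x_{\alpha_k})+O(1/p).\tag{6}$$

Expand the trace over closed walks with $\ell$ steps, and average over the Gaussians first. The factors depending on the marks are bounded. The result is zero for odd $\ell$, and a walk contributes only if it uses each of its edges at least twice. Walks with at most $\ell/2$ vertices contribute $O(1)$ to the trace.

As in Wigner's theorem, every remaining walk goes around a tree and crosses each edge once in each direction. Up to relabeling, these walks correspond to the noncrossing pairings $\pi$ of steps with equal labels. The distinctness condition in Definition 2 says exactly that $\pi$ pairs no two steps of the same word.

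Each chord now joins the ends of a simple path in the tree, so its endpoints determine the tree edges that it encloses. Each edge is crossed twice, so at most two chords have the same endpoints. No chord is parallel to a $b$-edge, because $[b]$ is not a letter. The chord variables are therefore independent of the factors $1\{u_{ij}\le\theta\}/\theta$ on the $b$-edges, and those factors have mean one.

It follows that the average over the marks is one if the chords coincide in pairs, and zero otherwise. The chords coincide in pairs exactly when $\pi$ maps every bracketed interval, in reverse order, onto a bracketed interval. Such a $\pi$ maps outermost brackets to outermost brackets. These pairings are thus precisely those counted by the free Wick formula, which proves (6).

*Step 2: operator norms.* Mixed moments of independent centered Gaussians are nonnegative. Hence $\mathbb E\operatorname{tr}(A_\alpha A_\alpha^T)^k$ is at most $C_\alpha^k$ times the expected trace of the corresponding product of two independent GOE matrices. For $k=\lceil\log p\rceil$, this is at most $p(C'_\alpha)^k$. So $\|A_\alpha\|=O(1)$ w.h.p., and its fixed moments are bounded.

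*Step 3: diagonal entries.* We show that

$$\max_i|Y_{ii}-\tau(y)|\to0\quad\text{in probability}.\tag{7}$$

First suppose that $Y$ involves only word matrices. Then $y$ is a finite combination of words, and (6) gives $\mathbb E\|Y-A_y\|_F^2=O(1)$. The diagonal of $A_y$ equals $\tau(y)$. By exchangeability, $\mathbb E(Y_{ii}-\tau(y))^2=O(1/p)$. Now (T2) and a union bound give (7). Factors $W$ are also allowed, since $\|W-A_w\|\to0$.

Next allow factors $Q_0$, by induction on their number. Write a monomial as $Y_1Q_0Y_2$, with no $Q_0$ in $Y_2$. The spectral cutoff defining $Q_0$ converges. For any $\delta>0$ there are therefore polynomials $\phi,\psi$ with $\tau(\psi(w))\le\delta^2$ such that $(Q_0-\phi(W))^2\preceq\psi(W)$ w.h.p., and likewise in the limit. Replacing this $Q_0$ by $\phi(W)$ changes the $i$th diagonal entry by at most

$$\|Y_1\|\,(Y_2^T\psi(W)Y_2)_{ii}^{1/2}\le C\delta+o(1),$$

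uniformly in $i$. It changes the limiting trace by at most $C\delta$. This completes the induction.

Finally, the Taylor series of (3) in $\beta$ consists of polynomials in $Q_0$ and $B$, and w.h.p. it converges geometrically in norm. This proves (7) in general. The trace claim follows, and (7) applied to $YY^T$ gives the row bound.

*Step 4: off-diagonal entries.* Truncate that Taylor series at order $k=C\log\log p$. This gives $Y'$ with $\|Y-Y'\|\le\log^{-5}p$ w.h.p. and $\mathbb E\|Y'\|_F^2\le C^kp$. By exchangeability and Markov's inequality, w.h.p. $\mathbb E[(Y'_{12})^2\mid\Lambda]\le p^{-0.9}$.

Given $\Lambda$, this entry is a polynomial of degree $O(k)$ in the variables of (T2). Thus $|Y'_{12}|>p^{-1/4}$ has conditional probability at most $p^{-2.4+o(1)}$. A union bound finishes the proof. ∎

### B. Proof of Lemma 2

By Lemma 1 and the asymptotic freeness of an independent GOE matrix [17], the limit in (2) is $\|\Pi^\circ(v+z)\|_2^2$, where $v=a+cb$ and $z$ is any unit vector of $\mathcal Z$. Freeness gives

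$$\|\Pi^\circ(v+z)\|_2^2=q_0+\|v-\mathsf Qv\mathsf Q\|_2^2+\|(\mathsf Q(v+z)\mathsf Q)_-\|_2^2.\tag{8}$$

A nonzero $v$ has trivial kernel, so the middle term is a positive definite quadratic form in $(a,c)$. The last term is convex, and it equals $\bar\rho^2/2$ at $v=0$. Therefore $q_0<q^*<1$. Also, the minimizer in step 1 exists and converges to the minimizer of (8) as $\varepsilon\to0$. Its first-order condition is $m(z)\perp\operatorname{span}(1,b)$.

The operator $m(z)$ lies in the von Neumann algebra generated by $w,b,z$. It has an expansion in words in these three orthonormal vectors, with coefficients that do not depend on $z$. Hence

$$m(z)=\delta z+f(z),\qquad\omega(z)=v+(1-\delta)z-f(z),\tag{9}$$

where $\delta$ and $\sigma=\|f(z)\|_2$ are the same for all unit $z$.

Since $\langle\Pi y,\Pi^\circ y\rangle=0$ for every $y$,

$$\gamma:=-\langle\omega,m\rangle=\varepsilon\,\tau|\mathsf Q(v+z)\mathsf Q|+\varepsilon^2\bar\rho>0.$$

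We also have $\delta=\langle m,v+z\rangle=\|m\|_2^2-\gamma$ and $\|m\|_2^2=\delta^2+\sigma^2$. Together these give

$$\sigma^2=\delta(1-\delta)+\gamma.\tag{10}$$

As $\varepsilon\to0$, we have $\gamma\to0$ and $\delta\to q^*$. So $0<\delta<1$ for small $\varepsilon$.

For all $y,y'$ we have $\langle\Pi y,\Pi^\circ y'\rangle\le0$. For unit $z,z'\in\mathcal Z$, it follows that

$$0\le\langle\omega(z)-\omega(z'),m(z)-m(z')\rangle=\delta(1-\delta)\|z-z'\|_2^2-\|f(z)-f(z')\|_2^2.$$

By (10), the map $z\mapsto-Jf(z)/\sigma$ is a strict contraction of the unit sphere of $\mathcal Z$, which is complete. The iteration therefore converges to a fixed point. Substituting it into (9) gives (4), with

$$\sqrt{\frac{1-q_+}{q_+}}=\frac{1-\delta}{\sigma},\qquad\sqrt{\frac{q_-}{1-q_-}}=\frac{\delta}{\sigma}.$$

By (10), both $q_\pm$ tend to $q^*$. ∎

### C. Proof of Lemma 3

Let $z,f$ be as at the fixed point, and let $0<\eta'<1/2$. Choose finite combinations of words $z'\in\mathcal Z$ and $f'\in\mathcal N$ within $\eta'$ of $z$ and $f$. By Lemma 1, $A_{v+z'}$ has bounded norm w.h.p.

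Choose a polynomial $\phi$ within $\eta'$ of the function that clips at $\pm(\|v\|+3)$, on an interval containing the spectra of $v+z'$ and, w.h.p., $A_{v+z'}$. Then $Y=\phi(A_{v+z'})$ has norm at most $\|v\|+4$. Choose a polynomial $\psi$ with $x_+\le\psi(x)\le x_++\eta'$ for $|x|\le\|v\|+4$. Put

$$\tilde\Omega=Q\big(\psi(QYQ)+\varepsilon I\big)Q,\qquad\tilde M=Y-\tilde\Omega.$$

These matrices satisfy the stated inequalities, with $C_0=2\|v\|+9+\varepsilon$. Their Fock-space counterparts tend to $\omega$ and $m$ in $\|\cdot\|_2$ as $\eta'\to0$.

For (a), take $r=q_-$ and define $R$ by

$$\tilde M+R=A_{f'}-\sqrt{\tfrac{r}{1-r}}\,D\circ A_{f'}.$$

The right side vanishes on the diagonal and on $\mathcal G_r$. For (b), take $r=q_+$ and define $R$ by

$$\tilde\Omega+R=A_v-A_{f'}-\sqrt{\tfrac{1-r}{r}}\,D\circ A_{f'}.$$

The right side lies in $\mathcal L(\mathcal G_r\cup\mathcal G_\theta)$. In both cases, (4) shows that the counterpart of $R$ tends to zero as $\eta'\to0$. For small enough $\eta'$, Lemma 1 shows that $R$ is $\eta$-small w.h.p. ∎

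### D. Proof of Lemma 4

Let $K=\mathcal T\mathcal P_{\mathcal G_{q'}}\mathcal T$ and $\mathcal R=\mathcal T(K-\zeta)^{-1}$. Here $\zeta=x+ih$, $h=\log^{-2}p$ and $0\le x\le c_1$, for a small constant $c_1$. We write $L$ for quantities bounded by a fixed power of $\log p$. Then $\mathcal R$ is $L$-Lipschitz in $Q_0$. Its derivatives in $B$ of orders zero to three are bounded by $L$ in operator norm.

Adding or removing a pair $e'$ in the projection $\mathcal P$, with $Q$ fixed, changes $K$ by rank one. The resolvent identity gives

$$\mathcal R'_{ee}-\mathcal R_{ee}=\mp(1\mp\mathcal R'_{e'e'})\mathcal R_{ee'}^2.\tag{11}$$

Let $a_e$ be the value of $\mathcal R_{ee}$ when $e$ is omitted from $\mathcal P$. By symmetry, $\bar a=\mathbb Ea_e$ does not depend on $e$.

*Step 1: concentration of $a_e$.* In this step $e$ is omitted from $\mathcal P$, and $\mathbb E'$ denotes expectation given the marks. By (T1), every entry of $\mathcal R$ is conditionally sub-Gaussian with proxy $L/p$.

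For $e'\ne e$, take a vertex in exactly one of the two pairs, and flip the sign of its row and column in $Q_0$ and $B$. This preserves the conditional law and negates $\mathcal R_{ee'}$. Therefore $\mathbb E'\mathcal R_{ee'}=0$ and $\mathbb E'|\mathcal R_{ee'}|^2\le L/p$.

Changing the mark of $e'$ can switch $B_{e'}$ between zero and a centered Gaussian of variance $O(1/p)$. It can also add or remove $e'$ in $\mathcal P$. Let $\partial_{e'}$ be the derivative in $B$ along $E_{e'}$. Taylor's formula, the Gaussian tail bound and (11) show that $\mathbb E'a_e$ changes by at most

$$\Delta_{e'}=L\,\mathbb E'\Big[1_{e'\ne e}|\mathcal R_{ee'}|^2+\tfrac1p|\partial_{e'}\mathcal R_{ee'}|^2+\tfrac1p|\partial_{e'}^2\mathcal R_{ee}|\Big]+Lp^{-3/2}\le\frac Lp.$$

There is no first-order term because the Gaussian is centered. All quantities here are evaluated at the original marks.

On a matching, every signed sum $\sum\pm E_{e'}$ has operator norm at most one. Averaging the first-derivative bound over random signs gives $\sum|\partial_{e'}\mathcal R_{ee'}|^2\le L$ on the matching. Next average the second-derivative bound along $\sum\epsilon_{e'}E_{e'}$ and $\sum\epsilon_{e'}s_{e'}E_{e'}$, with random signs $\epsilon_{e'}$ and arbitrary fixed signs $s_{e'}$. Treating real and imaginary parts separately, we get $\sum|\partial_{e'}^2\mathcal R_{ee}|\le L$ on the matching.

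The complete graph is a union of $p$ matchings, and $\sum_{e'}|\mathcal R_{ee'}|^2\le L$. Hence $\sum\Delta_{e'}\le L\sqrt p$ and $\sum\Delta_{e'}^2\le L/\sqrt p$. Both parts of (T1) now give

$$\max_e|a_e-\bar a|\le p^{-1/5}$$

except with probability $p^{-10}$.

*Step 2: an equation for $\bar a$.* We have $\mathcal R_{ee}=a_e$ on non-edges and $\mathcal R_{ee}=a_e/(1+a_e)$ on edges. In particular $|1+\bar a|^{-1}\le L$. Put $\nu=\operatorname{tr}\mathcal T/\binom p2$, which tends to $q_0$. In the identity $\operatorname{tr}((K-\zeta)\mathcal R)=\operatorname{tr}\mathcal T$, the $p$ diagonal coordinates are negligible. We obtain

$$(1-\zeta)q'\frac{\bar a}{1+\bar a}-\zeta(1-q')\bar a=\nu+O(p^{-1/6}).$$

Thus $|\bar a|$ is bounded below. With $k=q'-\nu$, which is bounded below by a positive constant, and $y=\zeta\bar a$, the equation becomes

$$k=\zeta+\nu/\bar a+(1-q')y+O(p^{-1/6}).\tag{12}$$

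The operators defining the $a_e$ are positive semidefinite, so $\operatorname{Im}\bar a\ge0$ and $\operatorname{Im}y\ge0$. The imaginary part of (12) reads

$$\nu\operatorname{Im}\bar a/|\bar a|^2=(1+o(1))h+(1-q')\operatorname{Im}y.\tag{13}$$

For $c_1\le k/4$, the real part of (12) shows that $\operatorname{Re}y\ge k/3$ or $|\bar a|\le3/k$. In the first case,

$$\frac{\operatorname{Im}\bar a}{|\bar a|^2}=\frac{x\operatorname{Im}y-h\operatorname{Re}y}{|y|^2}\le\frac{9c_1}{k^2}\operatorname{Im}y,$$

which contradicts (13) for small $c_1$. In the second case, $\operatorname{Im}y\le c_1\operatorname{Im}\bar a+3h/k$. For small $c_1$, (13) then gives $\operatorname{Im}\bar a\le Ch$.

*Step 3: removing small eigenvalues.* Let $\mathcal B$ be the spectral projection of $K|_{\operatorname{range}\mathcal T}$ for $[0,c_1]$. By Steps 1 and 2, w.h.p. every $e\notin\mathcal G_{q'}$ satisfies

$$\|\mathcal BE_e\|_F^2\le\sum_{x\in h\mathbb Z\cap[0,c_1]}2h\operatorname{Im}\mathcal R_{ee}(x+ih)\le Ch.$$

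The sum of $\mathcal BE_e\otimes\mathcal BE_e$ over $e\in H_0\setminus\mathcal G_{q'}$ has conditional mean $s\mathcal B(I-K)\mathcal B\succeq s(1-c_1)\mathcal B$. Since $h=o(1/\log p)$, (T4) shows that w.h.p. $\|\mathcal P_{\mathcal G'}Y\|_F\ge c_2\|Y\|_F$ on $\operatorname{range}\mathcal B$.

For any $Y\in\operatorname{range}\mathcal T$ we now have

$$\sqrt{c_1}\,\|Y-\mathcal BY\|_F\le\|\mathcal P_{\mathcal G'}Y\|_F,\qquad c_2\|\mathcal BY\|_F\le\|\mathcal P_{\mathcal G'}Y\|_F+\|Y-\mathcal BY\|_F.$$

These two inequalities prove the lemma. ∎

### E. Proof of Lemma 5

Lemma 4 controls Frobenius norms, but we need an operator norm. We bridge the gap by replacing $R$ with independent noise and spreading its variance evenly over the entries.

*Step 1: preparation.* By (7), w.h.p. $\min_iQ_{ii}\ge\bar\rho/2$. Let $\Phi_{ij}=Q_{ij}^2$ for $i\ne j$ and $\Phi_{ii}=0$. The row sums of $\Phi$ are at most one.

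Given the marks, sign symmetry and (T1) give $\mathbb EQ_{ij}^4\le C/p^2$ for $i\ne j$. Applying (T1) to the $\ell_4$ norm of the off-diagonal part of each row gives $|\Phi|_{\rm row}\le Cp^{-1/2}$ w.h.p.

Condition on everything except $H_1,H_2,H_3$. Assume these bounds, the conclusion of Lemma 4, and that $R$ is $\eta$-small. Define

$$\mathcal A=I-\mathcal P_{\mathcal G'}(\mathcal T\mathcal P_{\mathcal G'}\mathcal T)^{-1}\mathcal T,$$

with the inverse taken on $\operatorname{range}\mathcal T$. Then $\mathcal T\mathcal A=0$ and $Y-\mathcal AY\in\mathcal L(\mathcal G')$. Also define

$$F=Q\operatorname{diag}(Q)^{-1}-I,\qquad\mathcal SY=Y-(I+F)Y(I+F)^T.$$

Then $\|F\|\le C$, $F\circ F\le C\Phi$ entrywise, and $\mathcal T(Y-\mathcal SY)=0$. Both $\mathcal A$ and $\mathcal S$ are bounded by $C$ in Frobenius norm.

*Step 2: construction.* Let $\mathcal H_kY$ have zero diagonal and entries $(1-(H_k)_{ij}/s)Y_{ij}$. Thus $Y-\mathcal H_kY\in\mathcal L(H_k)$. Put

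$$\xi_1=\mathcal H_1R,\qquad\xi_2=\mathcal H_2\mathcal S\xi_1,\qquad\xi_3=\mathcal H_3\mathcal S\xi_2,$$

$$N=(I+F)(\xi_1+\xi_2)(I+F)^T+\mathcal A\xi_3.$$

Then $N=QNQ$, and

$$R-N=(R-\xi_1)+(\mathcal S\xi_1-\xi_2)+(\mathcal S\xi_2-\xi_3)+(\xi_3-\mathcal A\xi_3)$$

has the required support. By Markov's inequality, it suffices to prove $\mathbb E\|N\|\le C\eta+o(1)$.

*Step 3: one sprinkle.* Fix $Y$ and let $\xi=\mathcal H_kY$. Its coordinates are independent and centered, with $|\xi_e|\le C|Y_e|$. For $\mathcal C\in\{I,\mathcal A\}$, (T3) gives

$$\mathbb E\|\mathcal C\xi\|\le C\Big\|\sum_eY_e^2(\mathcal CE_e)^2\Big\|^{1/2}+C|Y|_{\rm off}\log^2p.\tag{14}$$

For a nonnegative array $V$, define $(\Psi V)_e=\sum_{e'}\mathcal S_{ee'}^2V_{e'}$. Let $B_e\succeq0$ be any $p\times p$ matrices with $\operatorname{tr}B_e\le C$. With $V_e=Y_e^2$, we claim that

$$\mathbb E\Big\|\sum_e(\mathcal S\xi)_e^2B_e\Big\|^{1/2}\le C\Big\|\sum_e(\Psi V)_eB_e\Big\|^{1/2}+C|Y|_{\rm off}\log^2p.\tag{15}$$

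To see this, stack the blocks $(\mathcal S\xi)_eB_e^{1/2}$ vertically into a matrix $\Xi$, so that the left side is $\mathbb E\|\Xi\|$. We have $\|\Xi\|_F\le C\|\xi\|_F$. The parameters $v$ and $R$ in (T3) are therefore at most $C|Y|_{\rm off}$.

Moreover, $\mathbb E\,\Xi^T\Xi\preceq C\sum_e(\Psi V)_eB_e$. The covariance of $\mathcal S\xi$ has norm at most $C|Y|_{\rm off}^2$, so every unit vector $(u_e)_e$ satisfies

$$\mathbb E\Big|\sum_e(\mathcal S\xi)_eB_e^{1/2}u_e\Big|^2\le C|Y|_{\rm off}^2.$$

This bounds $\|\mathbb E\,\Xi\Xi^T\|$, and (T3) proves (15).

Hoeffding's inequality also gives $\mathbb E|\mathcal S\xi|_{\rm off}\le C\sqrt{\log p}\,|Y|_{\rm off}$.

*Step 4: three sprinkles.* Inequality (15) can be iterated, since the matrices $\sum_e\mathcal S_{ee'}^2B_e$ again have bounded traces. Now take $V_e=R_e^2$. Using $|R|_{\rm off}\le\log^{-4}p$, we obtain

$$\mathbb E\|\xi_k\|\le C\Big\|\sum_e(\Psi^{k-1}V)_eE_e^2\Big\|^{1/2}+o(1)\qquad(k=1,2),$$

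$$\mathbb E\|\mathcal A\xi_3\|\le C\Big\|\sum_e(\Psi^2V)_e(\mathcal AE_e)^2\Big\|^{1/2}+o(1).$$

View $V$ as a symmetric matrix with zero diagonal. Its row sums are at most $2\eta^2$. Since $\mathcal SY=-(FY+YF^T+FYF^T)$, we have the entrywise bound

$$\Psi V\le C(\Phi V+V\Phi+\Phi V\Phi).$$

So $\Psi V$ has row sums at most $C\eta^2$. The $E_e^2$ are diagonal, and it follows that $\mathbb E\|\xi_k\|\le C\eta+o(1)$ for $k=1,2$.

Similarly, $\Psi^2V$ is bounded by a constant times a sum of terms $\Phi^aV\Phi^b$ with $a,b\le2$ and $a+b\ge2$. Each term has entries at most $C\eta^2/p$. For $a,b\ge1$, this follows from $|\Phi|_{\rm row}^2\le C/p$, $\|\Phi\|\le1$ and $\|V\|\le2\eta^2$. For the other two terms, use the row sums of $V$ and the bound $(\Phi^2)_{ij}\le C/p$.

Finally, for every unit vector $u$, with $\mathbf e_j$ the coordinate vectors,

$$\sum_e|(\mathcal AE_e)u|^2=\sum_{j=1}^p\sum_e\big\langle E_e,\mathcal A^*\operatorname{sym}(\mathbf e_ju^T)\big\rangle^2\le Cp.$$

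Therefore $\mathbb E\|\mathcal A\xi_3\|\le C\eta+o(1)$, which completes the proof. ∎

### F. Proof of Theorem 1

*(a)* Fix $\varepsilon$ such that $q_->q$. Take $s$ small enough that $q_-(1-s)\ge q$. Apply Lemma 3(a) to the model with true density $\theta'=\theta/(1-s)$, and call its matrices $B'$ and $Q'$.

Delete an $s$-sprinkle $H$ from both $\mathcal G_{\theta'}$ and $\mathcal G_{q_-}$, and set

$$B=(B'-H\circ B')/\sqrt{1-s}.$$

The result has the law of our model with true density $\theta$ and fitted density $q_-(1-s)$. The matrix $B-B'$ is a Wigner matrix with entry variance at most $2s/p$. Keeping the same $Q_0$, we thus have $\|Q-Q'\|\le C\sqrt s$ w.h.p. Since $\|\tilde M\|\le C_0$, we can fix $s$, independently of $\eta$, so that $Q\tilde MQ\preceq-\frac\varepsilon2Q$.

Put

$$M=\tilde M+R-s^{-1}H\circ R=\tilde M+\operatorname{diag}(R)+\xi,$$

where $\xi$ has zero diagonal and entries $(1-H_{ij}/s)R_{ij}$. Then $M\perp\mathcal L(\mathcal G_{q_-}\setminus H)$. We have $\|\operatorname{diag}(R)\|\le\eta$, and (T3) gives $\mathbb E_H\|\xi\|\le C\eta+o(1)$. Thus $M$ is negative definite on $\ker S_t$ with probability at least $1-C\eta/\varepsilon-o(1)$.

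A certificate of this kind also serves every subgraph, so the bound holds at density $q$. Since $\eta$ is arbitrary, Section III-A proves (a).

*(b)* Fix $\varepsilon$ such that $q_+<q$. Choose $q'$ with $\max(q_+,q_0,\theta)<q'<q$, and define $s$ by $(1-q')(1-s)^4=1-q$. We can realize the fitted graph as $\mathcal G_{q'}\cup H_0\cup H_1\cup H_2\cup H_3$.

By Lemmas 3(b) and 5, with probability at least $1-C\eta/\varepsilon-o(1)$,

$$\Omega=\tilde\Omega+N=(\tilde\Omega+R)-(R-N)$$

lies in $\mathcal L(\mathcal G)$, equals $Q\Omega Q$, and is positive definite on $\ker S_t$. Since $\eta$ is arbitrary, such an $\Omega$ exists w.h.p., and the likelihood is unbounded.

Let $S\succeq0$ agree with $S_t$ on $\mathcal G$ and the diagonal. Then $\langle\Omega,S\rangle=\langle\Omega,S_t\rangle=0$, so $QSQ=0$. Hence $S-S_t\in\operatorname{range}\mathcal T$, and Lemma 4 gives $S=S_t$. ∎

### G. Proof of Corollary 1

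For $\beta=0$, the element $b$ is free from $\mathsf Q$ and $z$. Expression (8) is then even and convex in $c$, so we may take $c=0$. In the corner defined by $\mathsf Q$, with normalized trace, $\mathsf Qz\mathsf Q$ is semicircular with variance $\bar\rho$. Substituting $a=x\sqrt{\bar\rho}$ into (8) gives (5), since the minimum is attained for $0\le x\le2$.

The certificates and Lemma 4 involve the matrix being completed only through $Q$. They therefore apply to every $S$ with uniformly distributed range. ∎

### H. Proof of Corollary 2

Put $\Sigma=(1+\beta b)^{-1}$ and $\mathsf P_0=1-\mathsf Q_0$. Then

$$\mathsf P:=1-\mathsf Q=\Sigma^{1/2}\mathsf P_0(\mathsf P_0\Sigma\mathsf P_0)^{-1}\mathsf P_0\Sigma^{1/2}.$$

For a bounded function $x$ of $b$, freeness gives $\|\mathsf P_0x\mathsf P_0-\tau(x)\mathsf P_0\|_2=O(\rho)$, whereas $\|\mathsf P_0\|_2=\sqrt\rho$. Writing $\tau'(x)=\tau(\Sigma x)/\tau(\Sigma)$, we deduce that

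$$\|v-\mathsf Qv\mathsf Q\|_2^2=2\tau(\mathsf Pv^2)-\|\mathsf Pv\mathsf P\|_2^2=\rho\big[2\tau'(v^2)-\tau'(v)^2+o(1)\|v\|_2^2\big].$$

Let $U_k$ be the orthonormal polynomials of the semicircle law. Their generating function gives $\Sigma\propto\sum_k(-\mu)^kU_k(b)$. So under $\tau'$, the element $b$ has mean $-\mu$ and variance one. The bracket above therefore tends to $(a-c\mu)^2+2c^2$.

The last term of (8) vanishes when $v+z\succeq0$, that is, when $a\ge2\sqrt{1+c^2}$. In general it converges locally uniformly to $\|(v+z)_-\|_2^2$ as $\rho\to0$. Hence $q^*=O(\rho)$, the minimizers of (8) stay bounded, and their limit points satisfy this constraint. Since $q_0/\rho\to2$,

$$\frac{q^*}{\rho}\to2+\min_c\Big\{\big(2\sqrt{1+c^2}-c\mu\big)^2+2c^2\Big\}.$$

With $c=\sinh u$, the expression in braces is

$$1-\mu^2/2+(3+\mu^2/2)\cosh2u-2\mu\sinh2u.$$

Its minimum is $\kappa-2$.

For small $q$, apply Theorem 1 at $\rho=(1\pm\delta)q/\kappa$. The space $\ker S_t$ shrinks as samples arrive. An existence certificate therefore remains valid at all later times, and a nonexistence certificate is valid at all earlier times. This proves the claim about the first time of existence. ∎
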